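# The Davis–Kahan choice of regularization is the average degree minus two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Joseph and Yu proposed tuning regularized spectral clustering by minimizing the Davis–Kahan ratio, which is the distance between the sample and population Laplacians divided by the eigen gap. Their procedure *DKest* minimizes a plug-in estimate of this ratio. We determine which regularization parameter $\tau$ these rules select in stochastic block models of bounded expected degree. Over an explicit range of $\tau$, the distance between the two Laplacians converges to $1/\sqrt{1+\tau}$, whatever the block sizes and edge probabilities. Consequently, if all expected degrees equal $d\ge 10$, the minimizer of the ratio converges to $d-2$. At this value, and at no other, a regularized Erdős–Rényi graph concentrates as well as a $d$-regular Ramanujan graph. For a fixed shape of the model and large constant $d$, *DKest* finds $d-2$ up to an error smaller than any power of $1/d$. Our results rest on a sharp concentration inequality that holds for every $\tau>0$ and every bounded-degree inhomogeneous random graph. We prove it by adding edges one at a time and showing that the inverse of a compensated Bethe Hessian is a matrix supermartingale.

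## 1 Introduction

Spectral clustering of a sparse network usually requires regularization. A standard form, due to Amini et al. [1], adds $\tau/n$ to each entry of the adjacency matrix before normalizing. Joseph and Yu [10] explained its effect through the ratio

$$DK_\tau=\frac{\|L_\tau-\mathscr L_\tau\|}{\mu_{K,\tau}}.$$

Here $L_\tau$ and $\mathscr L_\tau$ are the sample and population regularized Laplacians, and $\mu_{K,\tau}$ is the eigen gap. They took the minimizer of $DK_\tau$ as the ideal parameter and designed *DKest* to estimate it, but their theory concerns $\tau\to\infty$. Later work has compared *DKest* with other rules numerically [12]. To our knowledge, nobody has asked what the minimizer is, or whether *DKest* finds it.

We answer both questions for graphs of bounded expected degree. There are three contributions.

**(a)** We find the exact concentration of the regularized Laplacian. For an arbitrary matrix $P$ of edge probabilities of size $O(1/n)$ and every $\tau>0$, the degree-normalized version of $A-\frac{\tau}{1+\tau}P$ has norm at most $1/\sqrt{1+\tau}+o_P(1)$. In the stochastic block model (SBM), $\|L_\tau-\mathscr L_\tau\|\to1/\sqrt{1+\tau}$ once $\tau$ exceeds a constant multiple of $(1+d_{\max})^{2/3}$. See Section 3.

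**(b)** We identify the ideal parameter. It asymptotically maximizes $\sqrt{1+\tau}\,\mu_{K,\tau}$, provided a maximizer lies in the range covered by (a). When all expected degrees equal $d\ge10$, its limit is $d-2$, regardless of the number, sizes and strengths of the communities. This supports the practice of taking $\tau$ to be the average degree [15]. See Corollary 4.

**(c)** We show that *DKest* locates the ideal parameter when the degrees are large constants. We also show that a small value of the *DKest* statistic certifies a clustering, simultaneously for all $\tau$ and all partitions. See Section 4.

Locating a minimizer requires the exact limit of the numerator. Le, Levina and Vershynin [11] proved that $\|L_\tau-\mathscr L_\tau\|=O_P(\tau^{-1/2}(1+\Gamma/\tau)^{5/2})$, where $\Gamma=\max_{ij}nP_{ij}$. Chen, Hu and Li [4] lowered the exponent to $1/2$. Both bounds contain unspecified constants.

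The number $1/\sqrt{1+\tau}$ appears in the work of Dall'Amico, Couillet and Tremblay [5], which is the closest to ours. They relate regularization to the Bethe Hessian $(r^2-1)I+D-rA$ of [16] through $\tau=r^2-1$, and we use this correspondence throughout. They argue heuristically that for $\tau<d-1$ the uninformative eigenvalues lie below $1/r$. Rigorous counts of the negative eigenvalues of the Bethe Hessian were obtained in [13, 19, 6], and its eigenvectors were analyzed in [19, 7]. These results rely on the non-backtracking spectrum [3] and require $|r|\ge\sqrt d$. Our value $\tau=d-2$ has $r=\sqrt{d-1}$, which lies inside the non-backtracking bulk.

We therefore use a different argument, which works for all $|r|>1$ and involves no counting of paths. We grow the graph in continuous time and control the inverse of the Bethe Hessian by a potential function. Resolvent potentials come from the barrier method [2, 18]. Following a resolvent while random edges arrive is also the idea of the Bernoulli flow of Henheik and Knowles [9]. The new ingredient is the $2\times2$ inequality in Lemma 10, which makes the drift negative semidefinite.

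Section 2 sets up the model and proves a lower bound. Sections 3 and 4 state the results, and Section 5 discusses their limits. The longer proofs are in the appendices.

### 1.1 Regularized spectral clustering

Let $A$ be the adjacency matrix of a simple graph $G$ on $n$ nodes, with degrees $\hat d_i$ and $D=\operatorname{diag}(\hat d_i)$. Let $J=\mathbf 1\mathbf 1'/n$. For $\tau>0$ put

$$D_\tau=D+\tau I,\qquad L_\tau=D_\tau^{-1/2}(A+\tau J)D_\tau^{-1/2}.$$

The algorithm RSC-$\tau$ forms an $n\times K$ matrix of orthonormal eigenvectors for the $K$ largest eigenvalues of $L_\tau$. It returns a partition of the rows that minimizes the $K$-means objective.

## 2 The Stochastic Block Model

The nodes are split into blocks $C_1,\dots,C_K$ of sizes $w_1n,\dots,w_Kn$. Let $Q\neq0$ be a symmetric $K\times K$ matrix with nonnegative entries. Put $P_{ij}=Q_{kl}/n$ for $i\in C_k$ and $j\in C_l$. The entries $A_{ij}$, $i<j$, are independent Bernoulli$(P_{ij})$ variables. The parameters $K$, $Q$ and $w_k>0$ stay fixed as $n\to\infty$.

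Write $d_i=\sum_jP_{ij}$, $d_{\max}=\max_id_i$ and $\Gamma=\max_{kl}Q_{kl}$. The population Laplacian is

$$\mathscr L_\tau=\mathscr D_\tau^{-1/2}P_\tau\mathscr D_\tau^{-1/2},\qquad P_\tau=P+\tau J,\qquad \mathscr D_\tau=\operatorname{diag}(d_i+\tau).$$

It has rank at most $K$, and its norm and top eigenvalue equal $1$. Its $K$-th largest eigenvalue $\mu_{K,\tau}$ does not depend on $n$.

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, a prime for transpose, $\lambda_k(\cdot)$ for the $k$-th largest eigenvalue, and $\preceq$ for the semidefinite order. The abbreviation w.h.p. means with probability tending to one. Limits of random variables are in probability.

A vector is *block-constant* if it is constant on each $C_k$. Products, quotients and inequalities of vectors are taken entrywise. The letters $C$ and $c$ denote positive constants that may change from line to line.

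### 2.2 A lower bound from stars

Small trees are known to obstruct unregularized spectral clustering [22]. After regularization they still give a lower bound.

**Lemma 1.** *Fix an integer $l\ge1$. W.h.p., for all $\tau>0$,*

$$\lambda_{K+1}(L_\tau)\ge\lambda_{K+1}(D_\tau^{-1/2}AD_\tau^{-1/2})\ge\sqrt{\frac{l}{(l+\tau)(1+\tau)}}.$$

*Consequently, for fixed $\eta>0$ and $\tau_1\ge1$, w.h.p. every symmetric $M$ of rank at most $K$ satisfies*

$$\|L_\tau-M\|\ge\frac{1-\eta}{\sqrt{1+\tau}}\ \text{ for all }\tau\le\tau_1,\qquad \|L_\tau-M\|\ge\frac{\sqrt{\tau_1}}{2\tau}\ \text{ for all }\tau\ge\tau_1.\tag{1}$$

*Proof.* Since $Q\ne0$, the number of components of $G$ that are stars with $l$ leaves has mean of order $n$ and variance $O(n)$. So w.h.p. there are at least $K+1$ of them. Each contributes the displayed eigenvalue to $D_\tau^{-1/2}AD_\tau^{-1/2}\preceq L_\tau$. For (1), use $\|L_\tau-M\|\ge\lambda_{K+1}(L_\tau)$ and take $l\ge\tau_1$ large. ∎

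## 3 The ideal regularization

Our first theorem shows that stars are the worst obstruction. It needs no block structure.

**Theorem 2.** *Let $P$ be any symmetric matrix with $0\le P_{ij}\le\Gamma/n$, and let $A_{ij}$, $i<j$, be independent Bernoulli$(P_{ij})$ variables. For fixed $\Gamma$ and $\tau>0$,*

$$\Big\|D_\tau^{-1/2}\Big(A-\frac{\tau}{1+\tau}P\Big)D_\tau^{-1/2}\Big\|\le\frac1{\sqrt{1+\tau}}+o_P(1).\tag{2}$$

*In the SBM, both the left side of (2) and $\lambda_{K+1}(L_\tau)$ converge to $1/\sqrt{1+\tau}$.*

As $\tau\downarrow0$, (2) formally reduces to the trivial bound $\|D^{-1/2}AD^{-1/2}\|\le1$. If $P$ has rank $K$, it shows that at most $K$ eigenvalues of $D_\tau^{-1}A$ exceed $1/\sqrt{1+\tau}$ by a fixed amount. This proves an asymptotic form of the claim in [5], including for degree-corrected models with bounded weights.

The matrix subtracted in (2) differs from $\mathscr L_\tau$ by more than $o_P(1)$, because the degrees do not concentrate. The difference has low rank, so it could create outliers. We show that it creates none in the following range.

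**Definition 1.** The parameter $\tau$ is *admissible* if at least one of the following holds:

- (i) $\tau\ge8$ and $d_{\max}\le\frac54\tau$;
- (ii) $\tau\ge\tau_0$ and $d_{\max}\le\frac14\tau^{3/2}$.

Here $\tau_0\ge 8$ is an absolute constant, fixed in Appendix B.

**Theorem 3.** *In the SBM, for every admissible $\tau$,*

$$\|L_\tau-\mathscr L_\tau\|\longrightarrow\frac1{\sqrt{1+\tau}}.$$

Theorems 2 and 3 are proved in Appendix B. Now suppose that $K\ge2$ and that $Q$ is positive definite, so that $\mu_{K,\tau}>0$. Define

$$\Psi(\tau)=\frac1{\sqrt{1+\tau}\;\mu_{K,\tau}}.$$

Since $\operatorname{tr}\mathscr L_\tau\le1+\Gamma/\tau$, we have $\mu_{K,\tau}\le\Gamma/\tau$. Hence $\Psi$ tends to infinity with $\tau$ and attains its minimum $\Psi_*$ on $[0,\infty)$.

**Corollary 4.** *Let $K\ge2$, let $Q$ be positive definite, and let $\tau_n$ minimize $DK_\tau$ over $\tau>0$ up to an error $o_P(1)$.*

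*i) If $\Psi$ has an admissible minimizer, then $DK_{\tau_n}\to\Psi_*$ and $\Psi(\tau_n)\to\Psi_*$.*

*ii) Suppose that $d_i=d\ge10$ for all $i$, and let $\lambda$ be the smallest nonzero eigenvalue of $P$. Then*

$$\tau_n\longrightarrow d-2,\qquad DK_{\tau_n}\longrightarrow\frac{2\sqrt{d-1}}{\lambda}.$$

*Proof.* Theorem 3 gives $\inf_\tau DK_\tau\le\Psi_*+o_P(1)$. By (1), w.h.p. $DK_\tau\ge(1-\eta)\Psi(\tau)$ for all $\tau\le\tau_1$, and $DK_\tau\ge\sqrt{\tau_1}/(2\Gamma)$ for all $\tau\ge\tau_1$. Taking $\tau_1$ large and $\eta$ small proves i).

With equal degrees, $\mu_{K,\tau}=\lambda/(d+\tau)$, so

$$\Psi(\tau)=\frac1\lambda\Big(\sqrt{1+\tau}+\frac{d-1}{\sqrt{1+\tau}}\Big)=\frac{2\sqrt{d-1}}{\lambda}\cosh\Big(\frac12\log\frac{1+\tau}{d-1}\Big).\tag{3}$$

The unique minimizer is $d-2$, and it satisfies condition (i) when $d\ge10$. ∎

**Remark.** For a $d$-regular graph, $(d+\tau)\|L_\tau-J\|$ is the largest nontrivial adjacency eigenvalue in absolute value. It is at least $2\sqrt{d-1}-o(1)$ [14], and random regular graphs attain this bound [8]. Now take the Erdős–Rényi graph of mean degree $d\ge10$, which is the case $K=1$. By Lemma 1 and Theorem 3, the same quantity converges to $2\sqrt{d-1}$ if and only if $\tau=d-2$. At this one value, regularization removes the entire cost of the degree fluctuations.

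**Remark.** Part i) allows unequal degrees. For two blocks with expected degrees $d_{(1)}$ and $d_{(2)}$,

$$\mu_{2,\tau}=\frac{w_1w_2\,[\det Q+\tau(Q_{11}+Q_{22}-2Q_{12})]}{(d_{(1)}+\tau)(d_{(2)}+\tau)}.$$

The first example in [10] has $Q_{11}=30$, $Q_{22}=9$ and $Q_{12}=7.5$. With equal block sizes, $\Psi$ is minimized at $\tau\approx15.5$, which satisfies condition (i).

## 4 *DKest*: the value selected from the data

For a partition $\mathcal T=\{T_1,\dots,T_K\}$ into nonempty sets, put

$$\hat B_{kl}=\frac{1}{|T_k||T_l|}\sum_{i\in T_k,\ j\in T_l}A_{ij}.$$

Let $\hat{\mathscr L}_\tau$ be the population regularized Laplacian of the block model with blocks $\mathcal T$ and edge probabilities $\hat B$. Define

$$DKest_\tau(\mathcal T)=\frac{\|L_\tau-\hat{\mathscr L}_\tau\|}{\lambda_K(\hat{\mathscr L}_\tau)},$$

with the value $\infty$ if the denominator is not positive. We measure accuracy by $\operatorname{err}(\mathcal T)=\min_\pi n^{-1}\sum_k|T_{\pi(k)}\setminus C_k|$, where $\pi$ runs over permutations.

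Let $\hat{\mathcal T}_\tau$ be the output of RSC-$\tau$. The procedure of [10] selects a minimizer $\hat\tau$ of $DKest_\tau(\hat{\mathcal T}_\tau)$ over a grid. We allow any finite grids $\mathcal G_n\subset(0,\infty)$ such that $\operatorname{dist}(\tau,\mathcal G_n)\to0$ for every $\tau>0$. They may contain arbitrarily small and arbitrarily large values.

**Theorem 5.** *Let $K\ge2$ and $Q=tQ_0$, where $Q_0$ is positive definite. For every $m\ge1$ there is $t_0=t_0(m,Q_0,w)$ such that, for each fixed $t\ge t_0$, w.h.p.*

$$\Psi(\hat\tau)\le(1+t^{-m})\Psi_*\qquad\text{and}\qquad\operatorname{err}(\hat{\mathcal T}_{\hat\tau})\le t^{-m}.$$

*If all expected degrees equal $d$, then w.h.p. also*

$$|\hat\tau-(d-2)|\le t^{-m}.$$

The error bound here is a step towards locating $\hat\tau$, and we do not claim that it is sharp. Exponential rates are known for clustering with a trimmed adjacency matrix [21].

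Since *DKest* fits and evaluates a partition on the same data, it might be small for a wrong partition. The next theorem rules this out, with no assumption on the degrees or the signal.

**Theorem 6.** *Consider any SBM with $K\ge2$, and fix $\eta>0$. W.h.p., for all $\tau>0$ and all partitions $\mathcal T$ with $DKest_\tau(\mathcal T)\le1/3$,*

$$\operatorname{err}(\mathcal T)\le(4+\eta)\,DKest_\tau(\mathcal T)^2.$$

The right side is observable, and its constant does not depend on $K$ or on the block sizes. Wan and Meilă [20] earlier used the distance to a fitted Laplacian to show that well-fitting clusterings are close to one another. Theorems 5 and 6 are proved in Appendix C.

## 5 Discussion

In a sparse block model the numerator of the Davis–Kahan ratio has a universal limit. The ideal regularization is then determined by the $K\times K$ population problem alone.

Our results have three limitations. First, they are limits as $n\to\infty$ at fixed degree. Large star components are rare, so convergence may be very slow. In the example of Section 3, *DKest* selected $26.5$ at $n=3000$ [10]. Second, the ideal parameter minimizes a bound, and we do not claim that it minimizes the clustering error. Third, we have not determined the full range of $\tau$ in which Theorem 3 holds, nor what *DKest* selects when the signal is weak. By Corollary 4, the limiting ratio is below $1$ only when $\lambda^2>4(d-1)$, while communities are already detectable when $\lambda^2>d$ [3, 7]. The behavior of *DKest* between these thresholds remains open.

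## Appendix A. Analysis of the Bethe Hessian

We first record three standard facts.

**Lemma 7.** *Under the assumptions of Theorem 2, the following hold w.h.p.*

*(a) $\sum_i\hat d_i^2\le2(1+\Gamma)^2n$.*

*(b) Every set $S$ of nodes spans at most $(4+2e\Gamma)|S|$ edges.*

*(c) For fixed $\eta>0$, every set with $|S|\le c(\eta,\Gamma)n$ spans at most $(1+\eta)|S|$ edges.*

*Proof.* Part (a) follows from Chebyshev's inequality. By Chernoff's bound, the probability that some set of size $k$ spans at least $xk$ edges is at most $[(en/k)(e\Gamma k/(2xn))^x]^k$. For (b) take $x=4+2e\Gamma$ and sum over all $k$. For (c) take $x=1+\eta$ and sum over $k\le cn$. Both sums are $o(1)$. ∎

Fix $\tau>0$. Put $\rho=\sqrt{1+\tau}$ and let $r\in\{\rho,-\rho\}$, so that $D_\tau-rA$ is the Bethe Hessian. In the SBM, let $\Pi$ be the orthogonal projection onto block-constant vectors, and put

$$a_i=d_i+\tau,\qquad\phi_i(k)=\sqrt{\frac{k+\tau}{a_i}},\qquad W=\operatorname{diag}(\phi_i(\hat d_i)),\qquad\omega_i=1-E\,\phi_i(\mathrm{Poisson}(d_i)).$$

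The rest of this appendix proves the following proposition.

**Proposition 8.** *Fix $\eta>0$.*

*(a) Under the assumptions of Theorem 2, w.h.p. $D_\tau-rA+\frac\tau rP\succeq-\eta D_\tau$.*

*(b) In the SBM with $\tau\ge1$, w.h.p. there are block-constant vectors $\kappa,\nu\ge0$ with*

$$\kappa\le\frac1{2\sqrt{a\tau}},\qquad\nu\le\frac{d\,\kappa}{2\sqrt{a\tau}},\qquad\nu\le\kappa+\frac1{a\tau},\tag{4}$$

*such that for all $f\in\mathbb R^n$ and all block-constant $b$,*

$$\langle f,(D_\tau-rA)f\rangle+\mathcal M(f,b)\ge-\eta\big(\langle f,D_\tau f\rangle+\|b\|^2\big).\tag{5}$$

*Here*

$$\mathcal M(f,b)=\Big\langle f,\Big(\frac\tau rP-\tau\Pi\Big)f\Big\rangle-2\langle f,v^*\rangle+\frac{\langle b,\nu b\rangle}{\rho(\rho-1)},\qquad v^*=Wb-b+\omega b-\frac1rP(\kappa b).$$

We prove both parts together. For (a), read $\Pi=0$ and $b=0$ throughout, and omit Section A.3.

### A.1 Growing the graph

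Fix $\varepsilon>0$ and an integer $\Lambda\ge2$, and let $\ell=\lfloor\log n/(4\log\Lambda)\rfloor$. Until Section A.4, constants may depend on $\varepsilon$, $\Lambda$, $\tau$ and the model, and $n$ is large.

Give each unordered pair $\{i,j\}$, including those with $i=j$, an independent Poisson clock of rate $P_{ij}$. We build graphs $G(s)$, $0\le s\le1$, starting from the empty graph. A pair is *open* if both its nodes have degree less than $\Lambda$ and their distance in the current graph exceeds $2\ell$. When the clock of an open pair rings, we add that edge. Other rings add nothing.

Thus all degrees are at most $\Lambda$, and every ball of radius $\ell$ induces a tree. Balls of radius $\ell$ and $2\ell$ have at most $2n^{1/4}$ and $2n^{1/2}$ nodes, respectively.

Let $A(s)$ and $D(s)$ be the adjacency and degree matrices of $G(s)$. Let $P(s)$ agree with $P$ on open pairs and vanish elsewhere. Define

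$$H(s)=(\tau+\varepsilon)I+D(s)-rA(s)+\Big[\frac\tau r\int_0^sP(s')\,ds'-\tau\Pi\Big],\qquad R(s)=H(s)^{-1}.\tag{6}$$

The matrix in brackets has entries $O(1/n)$. Also $H(0)\succeq\varepsilon I$ and $\|H(s)\|\le C$. We write $\gamma_i=\tau R_{ii}$, and $\mathbf e_i$ for the coordinate vectors.

The next lemma turns a weak bound on $\|R\|$ into sharp bounds on the entries of $R$.

**Lemma 9.** *There is a constant $\alpha\in(0,1/16]$ such that, whenever $H\succ0$ and $\|R\|\le n^\alpha$,*

$$\|R\mathbf e_i\|\le C,\qquad0<\gamma_i\le1-c,\qquad|R_{ij}|\le Cn^{-3\alpha}\ \text{ for open }\{i,j\},$$

*and $\|Rv\|_\infty\le Cn^{1/2-3\alpha}\|v\|_\infty$ for all $v$.*

*Proof.* For a tree $F$ rooted at $i$, expanding the squares gives the familiar identity

$$\langle f,(\tau I+D_F-rA_F)f\rangle=\tau f_i^2+\sum_{j\ne i}(rf_j-f_{\mathrm{parent}(j)})^2.$$

(The resulting bounds on the tree resolvent are also used in [7].) Let $M$ be the principal submatrix of $(\tau+\varepsilon)I+D(s)-rA(s)$ on the ball of radius $\ell$ about $i$. By the identity, $\varepsilon I+\tau\mathbf e_i\mathbf e_i'\preceq M\preceq C_0I$.

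Let $\psi=M^{-1}\mathbf e_i$, extended by zero. Then $\|\psi\|\le1/\varepsilon$ and $\|\psi\|_1\le Cn^{1/8}$. Moreover $\psi_i=\langle\psi,M\psi\rangle\ge(\tau+\varepsilon)\psi_i^2$, so $\psi_i\le1/(\tau+\varepsilon)$.

In the series $\psi=C_0^{-1}\sum_{k\ge0}(I-M/C_0)^k\mathbf e_i$, the terms with $k<\ell$ vanish at distance $\ell$ from $i$. So the restriction of $\psi$ to that sphere has norm at most $\varepsilon^{-1}(1-\varepsilon/C_0)^\ell$. The bracket in (6) maps $\psi$ to a vector of norm at most $Cn^{-1/2}\|\psi\|_1$. Hence, for a small enough $\alpha$,

$$\|H\psi-\mathbf e_i\|\le C(1-\varepsilon/C_0)^\ell+Cn^{-3/8}\le Cn^{-4\alpha}.$$

Therefore $\|R\mathbf e_i-\psi\|\le Cn^{-3\alpha}$. All four claims follow from this and the properties of $\psi$. ∎

### A.2 The supermartingale

Adding the edge $\{i,j\}$ changes $H$ by $U\Theta U'$, where

$$U=(\mathbf e_i,\mathbf e_j),\qquad\Theta=\begin{pmatrix}1&-r\\-r&1\end{pmatrix}.$$

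Between jumps,

$$\dot H=\frac\tau r\sum_{\{i,j\}}P_{ij}(s)\,U\Sigma U',\qquad\Sigma=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$

**Lemma 10.** *Suppose that $H\succ0$, $\|R\|\le n^\alpha$ and $\{i,j\}$ is open. Then $H+U\Theta U'\succ0$. Its inverse is $R-RU\,\Xi\,U'R$ for a symmetric $2\times2$ matrix $\Xi$ with*

$$\|\Xi\|\le C,\qquad\Xi+\frac\tau r\Sigma\succeq0.\tag{7}$$

*Proof.* We have $\Theta\succeq-(\rho-1)I$, and $\|U'RU\|\le1/\tau$ by Lemma 9. Since $(\rho-1)/\tau<1$, positivity is preserved.

Woodbury's formula gives the inverse, with $\Xi=(\Theta^{-1}+U'RU)^{-1}$. Put $\beta_i=1-\gamma_i\in[c,1)$. Since $\det\Theta=-\tau$,

$$\Theta^{-1}+U'RU=-\frac1\tau\begin{pmatrix}\beta_i&r\\r&\beta_j\end{pmatrix}+O(n^{-3\alpha}).$$

As $r^2-\beta_i\beta_j\ge\tau$, this matrix has a bounded inverse, and

$$\Xi+\frac\tau r\Sigma=\frac{\tau}{r^2-\beta_i\beta_j}\begin{pmatrix}\beta_j&-\beta_i\beta_j/r\\-\beta_i\beta_j/r&\beta_i\end{pmatrix}+O(n^{-3\alpha}).$$

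The last matrix has trace in $(0,2]$ and determinant at least $c^2(1-r^{-2})$. Its eigenvalues are therefore bounded below by a positive constant, which absorbs the error term. ∎

By (7), the drift $-\sum P_{ij}(s)\,RU(\Xi+\frac\tau r\Sigma)U'R$ of $R$ is negative semidefinite. We now use this to control $\|R\|$.

Stop the process at the first time that $\|R(s)\|\ge n^\alpha$. Up to and including this time, $H\succ0$. Indeed, jumps preserve positivity by Lemma 10, and the continuous motion cannot reach a singular matrix while $\|R\|$ stays bounded. The stopped process satisfies $\|R\|\le n^\alpha+C$.

**Lemma 11.** *W.h.p. the process is not stopped by time $1$.*

*Proof.* Fix an integer $m>1/\alpha$ and let $\Phi=\operatorname{tr}R^m$. For an open pair, expand $\operatorname{tr}(R-RU\Xi U'R)^m$. The term linear in $\Xi$ is $-m\operatorname{tr}(U'R^{m+1}U\,\Xi)$. A term with $l\ge2$ factors $\Xi$ has the form

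$$\pm\operatorname{tr}\prod_{h=1}^l\big(\Xi\,U'R^{k_h+2}U\big),\qquad k_h\ge0,\qquad\sum_hk_h=m-l.$$

The numbers $M_k=\operatorname{tr}(U'R^{k+2}U)$ are the moments of a positive measure on the spectrum of $R$, which lies in $[c,\infty)$. The mass of this measure is $\|R\mathbf e_i\|^2+\|R\mathbf e_j\|^2\le C$. By Hölder's inequality, the term above is at most

$$C\prod_hM_{k_h}\le CM_0^{l-1}M_{m-l}\le CM_{m-2}=C\big((R^m)_{ii}+(R^m)_{jj}\big).$$

Including the continuous motion, the drift of $\Phi$ before stopping is at most

$$\sum_{\{i,j\}}P_{ij}(s)\Big[-m\operatorname{tr}\Big(U'R^{m+1}U\big(\Xi+\tfrac\tau r\Sigma\big)\Big)+C\big((R^m)_{ii}+(R^m)_{jj}\big)\Big]\le C\Phi.$$

Here we used (7) and $P_{ij}\le\Gamma/n$. By Gronwall's inequality, the stopped process has $E\Phi(1)\le e^C\Phi(0)\le Cn$. Stopping forces $\Phi\ge n^{m\alpha}$, so it has probability at most $Cn^{1-m\alpha}=o(1)$. ∎

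### A.3 Tracking the degree weights

For part (b) we also follow a vector whose final value involves $W$.

Let $X_i(s)$ count all rings up to time $s$ at pairs containing $i$. This is a Poisson process of rate $d_i$. Put

$$F_i(s,k)=E\,\phi_i\big(k+\mathrm{Poisson}((1-s)d_i)\big),\qquad\delta_i(s)=F_i(s,X_i(s-)+1)-F_i(s,X_i(s-)).$$

Since $\partial_sF_i(s,k)=-d_i\,(F_i(s,k+1)-F_i(s,k))$, we have

$$\phi_i(X_i(1))-1+\omega_i=\int_0^1\delta_i\,(dX_i-d_i\,ds),\qquad0\le\delta_i\le\frac1{2\sqrt{a_i\tau}}.\tag{8}$$

On the event of Lemma 11, define

$$\kappa=\Pi\int_0^1\gamma\,\delta\,ds,\qquad\nu=\Pi\int_0^1d\,\gamma\,\delta^2\,ds.$$

The first two bounds in (4) follow from (8) and $0<\gamma\le1$.

For the third bound, note that $d\gamma\delta^2\le\gamma\delta+d(\delta-\frac1{2a})^2$. Fix a node and drop its index. Let $X=X(1)$ and $x_k=\sqrt{X+k+\tau}$ for $k=0,1$. Then $\delta(s)$ is a conditional expectation of $\phi(X+1)-\phi(X)$, and

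$$\phi(X+1)-\phi(X)-\frac1{2a}=\frac{2\sqrt a-x_0-x_1}{2a(x_0+x_1)},\qquad E(\sqrt a-x_k)^2\le\frac{d+1}a\le1.$$

Jensen's inequality gives $d\,E(\delta-\frac1{2a})^2\le1/(4a\tau)$. The variables $\int_0^1(\delta_i-\frac1{2a_i})^2ds$ are bounded. Their covariances are $O(1/n)$, because two nodes share only one clock. So their block averages concentrate, and the third bound in (4) holds w.h.p.

Given a block-constant $b$, put $\xi=\delta b$ and define $v(s)$ as follows. Let $v(0)=0$. When the edge $\{i,j\}$ is added, $v$ jumps by $\xi_i\mathbf e_i+\xi_j\mathbf e_j$. Between jumps,

$$\dot v_i=-\sum_jP_{ij}(s)\Big(\xi_i+\frac{\gamma_j\xi_j}r\Big).\tag{9}$$

**Lemma 12.** *Uniformly over block-constant $b$,*

$$\langle v(1),R(1)v(1)\rangle\le\frac{\langle b,\nu b\rangle}{\rho(\rho-1)}+o_P(1)\|b\|^2.$$

*Proof.* By homogeneity assume $\|b\|_\infty=1$. Then $\|b\|^2\ge cn$ and $\|v\|_\infty\le C$. We work with the stopped process. Put $g=Rv$ and $Y=\langle v,Rv\rangle$. Before stopping, $\|g\|\le Cn^{1/2+\alpha}$, and $\|g\|_\infty\le Cn^{1/2-3\alpha}$ by Lemma 9.

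When $\{i,j\}$ is added, $Y$ jumps by

$$2(\xi_ig_i+\xi_jg_j)+\frac{\gamma_i\xi_i^2+\gamma_j\xi_j^2}\tau-\langle x,\Xi x\rangle+O(n^{-3\alpha}),$$

where

$$x=U'R(v+\xi_i\mathbf e_i+\xi_j\mathbf e_j)=\Big(g_i+\frac{\gamma_i\xi_i}\tau,\ g_j+\frac{\gamma_j\xi_j}\tau\Big)'+O(n^{-3\alpha}).$$

By (7), $-\langle x,\Xi x\rangle\le\frac{2\tau}rx_1x_2$. Between jumps, $\dot Y=2\langle g,\dot v\rangle-\langle g,\dot Hg\rangle$, which equals

$$-\sum_{\{i,j\}}P_{ij}(s)\Big[2(\xi_ig_i+\xi_jg_j)+\frac2r(g_i\gamma_j\xi_j+g_j\gamma_i\xi_i)+\frac{2\tau}rg_ig_j\Big].$$

In the resulting bound on the drift, the terms containing $g$ cancel up to an error $O(n^{-3\alpha}(n+\|g\|_1))=O(n^{1-2\alpha})$. What remains is

$$\frac1\tau\sum_{\{i,j\}}P_{ij}(s)\Big[\gamma_i\xi_i^2+\gamma_j\xi_j^2+\frac2r\gamma_i\gamma_j\xi_i\xi_j\Big]\le\frac{1+1/\rho}\tau\sum_id_i\gamma_i\xi_i^2.$$

The time integral of the right side is $\langle b,\nu b\rangle/(\rho(\rho-1))$.

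Each jump of $Y$ is $O(1+g_i^2+g_j^2)$. Since $n+\|g\|_\infty^2\|g\|^2=O(n^{2-4\alpha})$, the martingale part of $Y$ has variance $O(n^{2-4\alpha})$ and is $o_P(n)$. This martingale is a quadratic form in the $K$ values of $b$, so the estimate is uniform in $b$ by polarization. ∎

### A.4 Proof of Proposition 8

It remains to pass from $G(1)$ to $G$. In this section constants do not depend on $\varepsilon$, $\Lambda$ or $\eta$.

Couple the two graphs as follows. Every pair of distinct nodes whose clock rang is an edge of $G$. Each other pair is added independently, with the probability $O(n^{-2})$ needed to make its total probability $P_{ij}$.

Let $S$ consist of the nodes with $\hat d_i\ge\Lambda$, the endpoints of edges of $G$ missing from $G(1)$, and the endpoints of rings that added nothing. By Lemma 7(a), the nodes with $\hat d_i\ge\Lambda$ and their neighbors number at most $Cn/\Lambda$. This accounts for all rings rejected because of a degree. The expected number of rings rejected because of distance is $O(\sqrt n)$, and the coupling adds $O(1)$ edges in expectation. Hence, w.h.p.,

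$$|S|\le Cn/\Lambda,\qquad\sup_s\|P-P(s)\|_F\le C\Lambda^{-1/2}.\tag{10}$$

**Vectors vanishing on $S$.** A node outside $S$ has the same edges in $G$ and $G(1)$, and it has $X_i(1)=\hat d_i$. By (8), (9), (10) and $P=P\Pi$, the restriction of $v(1)-v^*$ to the complement of $S$ has norm at most $C\Lambda^{-1/2}\|b\|$.

By Lemma 11, w.h.p. $H(1)\succ0$, so

$$\langle f,H(1)f\rangle\ge2\langle f,v(1)\rangle-\langle v(1),R(1)v(1)\rangle.$$

Combining this with Lemma 12 and (10), we get for all $f$ vanishing on $S$

$$\langle f,(D_\tau-rA)f\rangle+\mathcal M(f,b)\ge-(\varepsilon+C\Lambda^{-1/2})(\|f\|^2+\|b\|^2).\tag{11}$$

**Vectors supported near $S$.** Choose an integer $k$ with $\rho\pi^2/(8k^2)\le\eta$. Let $S'$ be the set of nodes within distance $k$ of $S$ in $G$. By Lemma 7(a) and Cauchy–Schwarz, a set of $xn$ nodes has total degree at most $C\sqrt x\,n$. Applying this $k$ times shows that $|S'|/n$ is as small as we wish when $\Lambda$ is large.

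By Lemma 7(c), every subset of $S'$ then spans at most $1+\eta$ edges per node. By the max-flow min-cut theorem, each edge $\{i,j\}$ inside $S'$ can be given weights $o_{ij},o_{ji}\ge0$ with $o_{ij}+o_{ji}=1$, in such a way that $\sum_jo_{ij}\le1+\eta$ for every $i$. Sum the inequalities

$$2\rho|f_if_j|\le o_{ij}(\rho^2f_i^2+f_j^2)+o_{ji}(f_i^2+\rho^2f_j^2)$$

over these edges. The coefficient of $f_i^2$ is at most $\hat d_i+\tau(1+\eta)$. So for $f$ supported on $S'$,

$$\langle f,(D_\tau-rA)f\rangle\ge-\tau\eta\|f\|^2.\tag{12}$$

**General vectors.** We use the IMS localization formula (see [17]). Put

$$\vartheta_i=\frac\pi2\min\{1,\operatorname{dist}_G(i,S)/k\},\qquad f^{(1)}=f\cos\vartheta,\qquad f^{(2)}=f\sin\vartheta.$$

Then $f^{(1)}$ is supported on $S'$ and $f^{(2)}$ vanishes on $S$. The quadratic form of $D_\tau-rA$ at $f$ differs from the sum of its values at $f^{(1)}$ and $f^{(2)}$ by at most

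$$\rho\sum_{i,j}A_{ij}|f_if_j|\big(1-\cos(\vartheta_i-\vartheta_j)\big)\le\eta\langle f,Df\rangle.$$

Next, $f-f^{(2)}$ is supported on $S'$. The entries of $P$ and $\Pi$ are $O(1/n)$, and $(v_i^*)^2\le C(1+\hat d_i)\|b\|^2/n$. Therefore

$$|\mathcal M(f,b)-\mathcal M(f^{(2)},b)|\le C(|S'|/n)^{1/4}(\|f\|^2+\|b\|^2).$$

Apply (12) to $f^{(1)}$ and (11) to $f^{(2)}$, with $\varepsilon=\eta$ and $\Lambda$ large. This proves (5) with $C\eta$ in place of $\eta$, which suffices. With $\Pi=0$ and $b=0$ it proves part (a). ∎

## Appendix B. Proof of Theorems 2 and 3

### B.1 Proof of Theorem 2

Let $N_\tau$ be the matrix in (2). Since $\tau/r=r\tau/(1+\tau)$, Proposition 8(a) says that $rN_\tau\preceq(1+\eta)I$. Using both signs of $r$ gives (2).

In the SBM,

$$L_\tau=N_\tau+M_\tau,\qquad M_\tau=D_\tau^{-1/2}\Big(\frac\tau{1+\tau}P+\tau J\Big)D_\tau^{-1/2},\tag{13}$$

and $M_\tau$ has rank at most $K$. Hence $\lambda_{K+1}(L_\tau)\le\|N_\tau\|$, and Lemma 1 gives the matching lower bound. ∎

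### B.2 Proof of Theorem 3

The lower bound is (1). For the upper bound, define

$$\mathcal E(f)=\langle f,D_\tau f\rangle-r\big\langle f,D_\tau^{1/2}(L_\tau-\mathscr L_\tau)D_\tau^{1/2}f\big\rangle.$$

It suffices to show, for both signs of $r$, that the event in Proposition 8(b) implies $\mathcal E(f)\ge-C\eta\langle f,D_\tau f\rangle$ for all $f$, with $C$ independent of $\eta$.

Introduce the block-constant vectors

$$p=\Pi f,\qquad u=\Pi Wf-p,\qquad y=P_\tau p,\qquad z=\tau Jp.$$

Then $Pp=y-z$. Since $D_\tau^{1/2}\mathscr L_\tau D_\tau^{1/2}=WP_\tau W$ and $|\langle u,P_\tau u\rangle|\le\langle u,au\rangle$,

$$\mathcal E(f)\ge\langle f,(D_\tau-rA)f\rangle+r\langle p,Pp\rangle+2r\langle u,y\rangle-\rho\langle u,au\rangle.$$

Put $h=(\rho/r)\,au$ and $x=y-h$. We apply (5) with $b=-rx$, for which $\|b\|^2\le C\langle f,D_\tau f\rangle$. Note that

$$\langle f,v^*\rangle=\Big\langle b,\ u+\omega p-\frac1r\kappa\,(x+h-z)\Big\rangle,\qquad r-\frac\tau r=\frac1r,\qquad\|P\|\le d_{\max}.$$

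It follows that $\mathcal E(f)+C\eta\langle f,D_\tau f\rangle$ is at least

$$\Big(\tau-\frac{d_{\max}}\rho\Big)\|p\|^2+\sum_i\Big[\frac\rho ah^2+\Big(2\kappa-\frac{\rho\,\nu}{\rho-1}\Big)x^2+2\kappa x(h-z)-2r\omega px\Big]_i.\tag{14}$$

We show that (14) is nonnegative.

In case (i) of Definition 1, put $\theta=2-3d/(4\sqrt{a\tau})$ and $\iota=0$. In case (ii), put $\theta=2-\rho/(\rho-1)$ and $\iota=1$. In both cases $\rho\ge3$, so (4) gives

$$\Big(2\kappa-\frac{\rho\,\nu}{\rho-1}\Big)x^2\ge\theta\kappa x^2-\frac{3\iota\,(y^2+h^2)}{a\tau}.$$

Let $\chi=2\theta\sqrt{a\tau}-2a/\rho$. We check below that $\chi>0$, which implies $\theta>0$. By the first bound in (4) and Cauchy–Schwarz,

$$\theta\kappa x^2+2\kappa x(h-z)\ge-\frac\kappa\theta(h-z)^2\ge-\frac{(h-z)^2}{2a/\rho+\chi}\ge-\frac\rho{2a}h^2-\frac{z^2}\chi.$$

Also,

$$-2r\omega px\ge-2\rho\,\omega|py|-\frac\rho{4a}h^2-4\rho a\omega^2p^2.$$

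As $3/\tau\le\rho/4$, the total coefficient of $h^2$ is nonnegative, and we discard it.

To bound $\omega$, let $X$ be Poisson$(d)$. Since $E\phi(X)^2=1$,

$$0\le a\omega=\frac a2E(\phi(X)-1)^2\le\frac{d}{2(\sqrt a+\sqrt\tau)^2}=\frac12\cdot\frac{\sqrt a-\sqrt\tau}{\sqrt a+\sqrt\tau}.$$

Write $\Omega=\max_ia_i\omega_i$ and $\bar a=d_{\max}+\tau$. From $\|\mathscr L_\tau\|=1$ we get $\sum_iy_i^2/a_i\le\bar a\|p\|^2$, and hence $\|y/a\|\le\sqrt{\bar a/\tau}\,\|p\|$. Also $\|z\|\le\tau\|p\|$. Thus (14) is at least $\|p\|^2$ times

$$\tau-\frac{d_{\max}}\rho-\frac{\tau^2}{\min_i\chi_i}-\rho\Big(2\Omega\sqrt{\frac{\bar a}\tau}+\frac{4\Omega^2}\tau\Big)-\frac{3\iota\bar a}\tau.\tag{15}$$

*Case (i).* With $s=d_i/\tau\in[0,5/4]$,

$$\frac{\chi_i}\tau\ge4\sqrt{1+s}-\frac32s-\frac23(1+s)\ge\frac{21}8,$$

because the middle expression is concave, with endpoint values $10/3$ and $21/8$. Further, $\bar a/\tau\le9/4$, $\Omega\le1/10$ and $\rho\le3\tau/8$. So (15) is at least

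$$\tau\Big(1-\frac5{12}-\frac8{21}-\frac38\cdot0.305\Big)>0.$$

*Case (ii).* Here $\bar a/\tau\le1+\sqrt\tau/4$ and $\Omega\le1/2$. As $\tau\to\infty$, uniformly over the model,

$$\chi=2\sqrt{a\tau}\,\Big(\theta-\frac{\sqrt{a/\tau}}\rho\Big)\ge(2-o(1))\tau.$$

The last two terms of (15) are $O(\tau^{3/4})$. So (15) is at least $\tau(1-\frac14-\frac12-o(1))$. We choose $\tau_0$ so that this quantity and $\chi$ are positive for all $\tau\ge\tau_0$. ∎

**Remark.** We have $\|D_\tau^{1/2}D_{\tilde\tau}^{-1/2}-I\|\le|\tau-\tilde\tau|/\tilde\tau$. Hence $L_\tau$, $\mathscr L_\tau$ and $N_\tau$ are Lipschitz in $\tau$ on compact subsets of $(0,\infty)$, uniformly in $n$ and $G$. Theorems 2 and 3 therefore hold uniformly on compact subsets of their ranges of $\tau$.

## Appendix C. Proof of Results in Section 4

We first exclude very large $\tau$. Suppose that $\lambda_K(\hat{\mathscr L}_\tau)>0$, and let $e(T_k)$ be the number of edges inside $T_k$. Then

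$$1+(K-1)\lambda_K(\hat{\mathscr L}_\tau)\le\operatorname{tr}\hat{\mathscr L}_\tau\le1+\frac1\tau\sum_k\frac{2e(T_k)}{|T_k|}.$$

By Lemma 7(b), $\lambda_K(\hat{\mathscr L}_\tau)\le\min\{1,C(1+\Gamma)/\tau\}$, where $C$ is absolute. Now fix $\tau_1\ge1$ and apply (1). W.h.p., for all partitions $\mathcal T$,

$$DKest_\tau(\mathcal T)\ge\frac1{2\sqrt{1+\tau}}\ \ (\tau\le\tau_1),\qquad DKest_\tau(\mathcal T)\ge\frac{c\sqrt{\tau_1}}{1+\Gamma}\ \ (\tau\ge\tau_1),\tag{16}$$

where $c$ is absolute.

### C.1 Proof of Theorem 5

Constants here depend only on $Q_0$ and $w$, and also on $m$ when written $C_m$. We may assume that $m$ is a large integer. The parameter $t$ is large and fixed.

**Step 1: the relevant range of $\tau$.** On block-constant vectors, $P_\tau\succeq ctI$ and $\mathscr D_\tau\preceq(Ct+\tau)I$. Together with $\mu_{K,\tau}\le\min\{1,\Gamma/\tau\}$, this gives

$$\frac{ct}{t+\tau}\le\mu_{K,\tau}\le\frac{Ct}{t+\tau}.$$

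So $\Psi_*$ is of order $t^{-1/2}$, and every minimizer of $\Psi$ is of order $t$.

Let $\mathcal I=[t/C_1,C_1t]$ for a large constant $C_1$. This interval contains the minimizers of $\Psi$ in its interior. By (16) with $\tau_1=C_1t$, w.h.p. $DKest_\tau(\mathcal T)\ge2\Psi_*$ for all $\tau\notin\mathcal I$ and all $\mathcal T$.

Every $\tau\in\mathcal I$ satisfies condition (ii) of Definition 1. Hence, uniformly on $\mathcal I$,

$$\|L_\tau-\mathscr L_\tau\|=(1+\tau)^{-1/2}+o_P(1)\le Ct^{-1/2}\quad\text{w.h.p.}\tag{17}$$

The top $K$ eigenvalues of $L_\tau$ are then at least a constant $c_0\in(0,1)$, and the entries of $\mathscr L_\tau$ are at most $C/n$. The remaining estimates hold w.h.p. simultaneously for all $\tau\in\mathcal I$, and we drop the subscript $\tau$ from $L$ and $\mathscr L$.

**Step 2: most eigenvector entries are accurate.** Call a node of $C_k$ *irregular* if, for some $l$, its number of neighbors in $C_l$ differs from $w_lQ_{kl}$ by more than $t^{2/3}$. By the Chernoff and Chebyshev inequalities, w.h.p. at most $Ce^{-ct^{1/3}}n$ nodes are irregular. Let $\mathcal B$ consist of these nodes and their neighbors.

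Let $\varphi_i=\sqrt{(\hat d_i+\tau)/\tau}$. Then $\varphi\ge1$, $L\varphi=\varphi$, and $\varphi\le C$ outside $\mathcal B$. Lemma 7(a) and two applications of Cauchy–Schwarz give

$$\|\varphi\mathbf 1_{\mathcal B}\|^2\le Ce^{-ct^{1/3}}n.$$

Let $Lv=\lambda v$ with $\lambda\ge c_0$ and $\|v\|^2=n$. Put $\bar v=\mathscr Lv/\lambda$ and $u=v-\bar v$. Then $\bar v$ is block-constant with $\|\bar v\|_\infty\le C$, and $\|u\|^2\le Cn/t$ by (17). Moreover,

$$\lambda u=Lu+(L-\mathscr L)\bar v-\mathscr Lu.$$

The last term has entries $O(t^{-1/2})$. The middle term is $O(t^{-1/3})$ outside $\mathcal B$, as one sees by replacing each neighbor count and degree in $(L\bar v)_i$ by its population value. On $\mathcal B$ it is at most $C\varphi$ in absolute value, because $|L\bar v|\le CL\varphi$. Therefore

$$c_0|u|\le L|u|+Ct^{-1/3}\varphi+C\varphi\mathbf 1_{\mathcal B}.\tag{18}$$

Fix a small constant $\zeta>0$. For $0\le k\le m$ put $\theta_k=\zeta(c_0/2)^{m-k}$ and $h_k=(|u|-\theta_k\varphi)_+$. Then $L|u|\le Lh_k+\theta_k\varphi$. For large $t$ we have $Ct^{-1/3}\le\theta_0$, and so (18) gives

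$$c_0h_{k+1}\le Lh_k+C\varphi\mathbf 1_{\mathcal B}.$$

The support of $h_k$ has at most $\|u\|^2/\theta_0^2\le C_mn/t$ nodes. Hence

$$\|Lh_k\|\le\|L-\mathscr L\|\,\|h_k\|+Cn^{-1/2}\|h_k\|_1\le C_mt^{-1/2}\|h_k\|.$$

Iterating gives $\|h_m\|^2\le C_mt^{-m-1}n$. Thus $|u_i|\le C\zeta$ for all but $C_mt^{-m-1}n$ nodes. We choose $\zeta$ so that $C\zeta\le1/(4\sqrt K)$.

**Step 3: $K$-means.** Let $V$ be the eigenvector matrix, scaled so that $V'V=nI$. Let $\bar V$ have the corresponding columns $\bar v$, and let $\mathsf{cent}_k$ be its row on $C_k$. Then $\|V-\bar V\|_F^2\le Cn/t$. So the $K\times K$ matrix with rows $\sqrt{w_k}\,\mathsf{cent}_k$ is orthogonal up to $O(t^{-1/2})$. It follows that $\|\mathsf{cent}_k-\mathsf{cent}_l\|\ge1$ for $k\ne l$.

The optimal $K$-means cost is at most $Cn/t$. Each $\mathsf{cent}_k$ must therefore lie within $Ct^{-1/2}$ of an optimal center, and these $K$ centers are distinct. An optimal partition assigns every row to a nearest center. So a node of $C_k$ is classified correctly whenever its row is within $1/4$ of $\mathsf{cent}_k$. By Step 2,

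$$\operatorname{err}(\hat{\mathcal T}_\tau)\le t^{-m}\qquad\text{for all }\tau\in\mathcal I.$$

**Step 4: the fitted Laplacian.** For the true blocks, $\sum_{i\in C_k,\,j\in C_l}A_{ij}=w_kw_lQ_{kl}\,n+o_P(n)$. By Lemma 7(a), the misclassified nodes have total degree at most $Ct^{1-m/2}n$. So, after relabeling, $|n\hat B_{kl}-Q_{kl}|\le Ct^{1-m/2}$. The fitted block degrees obey the same error bound.

An entry of $n(\hat{\mathscr L}-\mathscr L)$ is therefore $O(t^{-m/2})$ if both its nodes are classified correctly, and $O(1)$ otherwise. This gives $\|\hat{\mathscr L}-\mathscr L\|_F\le Ct^{-m/2}$. By (17) and Weyl's inequality,

$$DKest_\tau(\hat{\mathcal T}_\tau)=\big(1+O(t^{(1-m)/2})\big)\Psi(\tau)\qquad\text{for all }\tau\in\mathcal I.$$

The grids approach a minimizer of $\Psi$. So Step 1 shows that $\hat\tau\in\mathcal I$, and then $\Psi(\hat\tau)\le(1+Ct^{(1-m)/2})\Psi_*$. With equal degrees, (3) turns this into $|\hat\tau-(d-2)|\le Ct^{1+(1-m)/4}$. Running the argument with $4m+6$ in place of $m$ proves the theorem. ∎

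### C.2 Proof of Theorem 6

We may assume that $\eta<1/2$. By (16) with $\tau_1$ large, the condition $DKest_\tau(\mathcal T)\le1/3$ forces $\tau\in[1,\tau_1]$. On this interval, Theorem 2 and (1) give

$$\|N_\tau\|\le(1+o_P(1))\,\|L_\tau-\hat{\mathscr L}_\tau\|,$$

uniformly in $\tau$ and $\mathcal T$. By (13), w.h.p.

$$\|\hat{\mathscr L}_\tau-M_\tau\|\le\sqrt{4+\eta}\;\|L_\tau-\hat{\mathscr L}_\tau\|.$$

Let $u_k$ be the unit vector in the direction of $D_\tau^{-1/2}\mathbf 1_{C_k}$. Let $\Pi_1$ project onto the span of the $u_k$, which contains the range of $M_\tau$. Let $\Pi_2$ project onto the span of the $\mathbf 1_{T_l}$, which is the range of $\hat{\mathscr L}_\tau$. Put $s^2=(4+\eta)DKest_\tau(\mathcal T)^2<1/2$. Then

$$\|(I-\Pi_1)\Pi_2\|\le\frac{\|(I-\Pi_1)\hat{\mathscr L}_\tau\|}{\lambda_K(\hat{\mathscr L}_\tau)}\le s.$$

The two projections have equal rank, so also $\|(I-\Pi_2)\Pi_1\|\le s$. By Cauchy–Schwarz, for each $k$,

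$$1-s^2\le\sum_l\frac{\langle u_k,\mathbf 1_{T_l}\rangle^2}{|T_l|}\le\sum_l\|u_k\mathbf 1_{T_l}\|^2\,\frac{|T_l\cap C_k|}{|T_l|}\le\max_l\frac{|T_l\cap C_k|}{|T_l|}.$$

Let $\pi(k)$ attain the maximum. Since $s^2<1/2$, the map $\pi$ is injective and hence a permutation. Summing $|T_{\pi(k)}\setminus C_k|\le s^2|T_{\pi(k)}|$ over $k$ gives $\operatorname{err}(\mathcal T)\le s^2$. ∎
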